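# Scheduling Synchronous DNN Training Pipelines: Strong NP-Hardness and a Quasi-Polynomial Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** In synchronous pipeline-parallel training, $M$ identical microbatches pass forward through a line of $K$ stages and communication channels and then return. The per-iteration training time depends on how each stage interleaves the two directions. Existing systems choose this order by fixed rules, heuristics or integer programming. We study its complexity when the model partition and device mapping are given, each GPU serves one stage, and stage times are arbitrary. We prove that finding an optimal schedule is strongly NP-hard, even without communication, AllReduce or memory limits, and even when each stage has equal forward and backward times. We then give a deterministic algorithm that comes within a factor $1+\varepsilon$ of the optimum in time $(KM/\varepsilon)^{O(\varepsilon^{-1}\log^2 M)}$. It handles arbitrary communication and AllReduce times, and it obeys per-stage limits on the number of stored microbatches exactly. Hence the problem has no fully polynomial approximation scheme unless P = NP, and it is not APX-hard unless NP has quasi-polynomial algorithms.

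## I. Introduction

Pipeline parallelism cuts a deep neural network (DNN) into stages and streams microbatches through them [2], [3], [4]. In the synchronous form, an iteration ends only after every microbatch has returned and all gradients have been aggregated. A planner must choose the stages, place them on GPUs, and order the forward and backward work on each of them.

Luo et al. [1] gave a planner with a worst-case guarantee. For a partition into $|\mathcal S|$ stages, their scheduler finishes within
$$(M+4|\mathcal S|-4)\,\mathcal C+\max_s A_s ,$$
where $\mathcal C$ is the largest time that one microbatch needs on a stage or channel, and $A_s$ is the AllReduce time of stage $s$. This bound is close to optimal when $M\gg|\mathcal S|$ and AllReduce is cheap. It says much less about deep pipelines, and it does not account for activation memory.

Luo et al. motivate approximation by noting that their problem is a special case of the job shop problem. A special case need not be hard, however, and this one is very restricted. To our knowledge, neither an NP-hardness proof nor an approximation scheme was known for it. There are three obstacles.

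*First*, the microbatches are indistinguishable. They have the same route and processing times, and they have no individual release dates or deadlines. A reduction has no job data in which to store an instance.

*Second*, approximation schemes for shop problems usually need a fixed number of machines. Here the number of stages is part of the input, and the pipeline can be in exponentially many states.

*Third*, the natural way to simplify a schedule is to group microbatches into batches, which needs extra memory. Under tight memory limits, even one additional stored microbatch is infeasible.

Our contributions are as follows.

▷ We prove that scheduling identical microbatches on a given pipeline is strongly NP-hard (Theorem 1). The stage times force each microbatch to carry its own characteristic delay, which lets a stage constrain a chosen pair of microbatches. It follows that the full planning problem of [1] is strongly NP-hard even on a uniform network (Corollary 1).

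▷ We prove that some near-optimal schedule can be split recursively to depth $O(\log M)$, with each split described by $O(\varepsilon^{-1}\log M)$ integers. This number does not depend on the number of stages, and the schedule uses no extra memory.

▷ We obtain a quasi-polynomial $(1+\varepsilon)$-approximation for any given partition and device mapping (Theorem 2). It also approximates the best long-run throughput under memory limits (Corollary 2).

The algorithm is a complexity result and is not meant for deployment. It does not choose the partition. It also does not cover several stages per GPU or split backward passes.

## II. Background and Related Work

**Pipeline Schedules.** GPipe [2] runs all forward passes before any backward pass, while PipeDream [3] and DAPPLE [4] alternate the two. Later work enlarges the design space [5], [6] and searches it by heuristics or mixed-integer programming [5], [7]. Beaumont et al. [8] study the complexity of maximizing steady-state throughput under memory constraints, with general layer allocations. Our hardness result needs neither memory constraints nor any freedom in the allocation.

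**Shop Scheduling.** A shop whose jobs visit the machines in order and then in reverse is called a V-shop [9]. V-shops and related reentrant shops are NP-hard when the jobs differ [9], [10]. General flow shops and job shops cannot be approximated below $5/4$ unless P = NP [11]. Job shops have an approximation scheme when the number of machines and the number of operations per job are fixed [12]. Fluid methods are asymptotically optimal when a fixed shop receives more and more jobs [13].

**Bidirectional Traffic.** A pipeline resembles a single-track railway. Disser et al. [14] prove that minimizing total completion time on such a line is NP-hard for identical trains with individual release dates and endpoints. They also give an approximation scheme for one segment. We use the same picture of trains passing at stations.

**Techniques.** Recursive dissection with logarithmically many interface points is due to Arora [15]. Stretching time to make room for rounding is a standard device in scheduling [16]. What we add is a dissection along four families of fronts derived from an optimal schedule, and a way to simplify a front without using more memory.

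## III. System Model

### A. Stages, Channels and Microbatches

We use the execution model of [1] and add optional memory limits. Once the partition and mapping are fixed, the stages and the channels between them form a line of *resources* $1,\dots,K$. A replicated stage counts as one resource, and channels that take no time are omitted.

**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $M\ge2$ | number of microbatches |
| $F_{k,i}$, $B_{k,i}$ | forward and backward operation of microbatch $i$ on resource $k$ |
| $f_k,\ b_k>0$ | durations of these operations |
| $A_k\ge0$ | AllReduce time of resource $k$ (zero if it has none) |
| $\mu_k\ge1$ | memory limit of resource $k$, in microbatches |
| $e(o)$ | start time of operation $o$ |

Times are rational and operations are not preempted. A schedule lists $2KM$ nonnegative start times, so we count $M$ in unary. It must satisfy three constraints.

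- (*Route*) Microbatch $i$ executes $F_{1,i},\dots,F_{K,i},B_{K,i},\dots,B_{1,i}$ in this order.
- (*Resources*) An *exclusive* resource runs one operation at a time. A *duplex* resource runs one at a time in each direction. Stages are exclusive, and channels may be of either kind.
- (*Memory*) At any time, at most $\mu_k$ microbatches have started their forward operation on $k$ without having completed their backward operation on $k$. A limit $\mu_k\ge M$ has no effect.

Channels that act as pure delays are treated in Section V-E. The goal is to minimize the makespan
$$\max_{k,i}\ \big(e(B_{k,i})+b_k+A_k\big).$$

### B. Dependencies

A microbatch stored at $k+1$ is also stored at $k$, so we may assume $\mu_1\ge\dots\ge\mu_K$.

On each resource and in each direction, renumber the operations in order of start time. Sorting two sequences preserves termwise inequalities between them, so the route constraints still hold. Resource use and memory use are unchanged. We may therefore describe feasibility by the resource constraints together with the following precedence *arcs*:
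$$
\begin{aligned}
&F_{k,i}\to F_{k+1,i},\qquad F_{K,i}\to B_{K,i},\qquad B_{k+1,i}\to B_{k,i},\\
&F_{k,i}\to F_{k,i+1},\qquad B_{k,i}\to B_{k,i+1},\qquad B_{k,i}\to F_{k,i+\mu_k}.
\end{aligned}
$$
The *slack* of an arc $o\to o'$ is the start time of $o'$ minus the end time of $o$, and it must be nonnegative. Once the order on each exclusive resource is fixed, the earliest start times are longest-path lengths. Integer data therefore admit an optimal integer schedule.

A set of operations is *closed* if it contains all predecessors of its members. Consider the set formed by the first $a_k$ forward and the first $r_k$ backward operations on each resource $k$. It is closed exactly when
$$a_1\ge\dots\ge a_K\ge r_K\ge\dots\ge r_1\quad\text{and}\quad a_k\le r_k+\mu_k\ \text{ for all }k. \tag{1}$$

## IV. Hardness of Execution Scheduling

In this section all resources are exclusive, $f_k=b_k$, $A_k=0$, and memory is unlimited.

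### A. Meetings of Microbatches

Fix an integer $\sigma>0$, and put $P=4\sigma$ and $L=(M+2)P$. Let $Z$ be a set of integers
$$L=z_0>z_1>\dots>z_K=0,\qquad z_1=MP,\qquad z_{k-1}-z_k\le P\ \text{ for }k\ge2 .$$
It defines a pipeline with $f_k=b_k=(z_{k-1}-z_k)/2$. Thus $f_1=P$, and $f_k\le P/2$ for $k\ge2$.

**Lemma 1.** *This pipeline has a schedule of makespan at most $(M-1)P+L+\sigma$ if and only if there are numbers $x_{ij}\in[0,\sigma]$, for $i\ne j$, such that*

*(i) for each $i$, $x_{ij}$ is nondecreasing in $j$;*

*(ii) $(i-j)P+x_{ij}-x_{ji}\in Z$ whenever $j<i$.*

*Proof.* Let *gate* $g$ be the point between resources $g$ and $g+1$, with gates $0$ and $K$ at the two ends. Define the nominal times of microbatch $i$ at gate $g$ as
$$(i-1)P+\tfrac12(L-z_g)\ \text{ going forward},\qquad (i-1)P+\tfrac12(L+z_g)\ \text{ going backward}.$$
While a microbatch is at a gate, its *delay* is the actual time minus the nominal time. The delay never decreases along the route.

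Suppose a schedule meets the bound. Since $f_1=P$, microbatch $i$ starts no earlier than $(i-1)P$. Since $b_1=P$, it finishes at least $(M-i)P$ before the bound. So its delay always lies in $[0,\sigma]$.

Let $j<i$. The resources on which $F_{k,i}$ precedes $B_{k,j}$ form a prefix $1,\dots,g$. We have $g\ge1$, because $F_{1,i}$ starts by $(i-1)P+\sigma$ and $B_{1,j}$ starts no earlier than $(M+1)P$. We have $g<K$, because $B_{K,j}$ starts by $(j-1)P+L/2+\sigma$, which is before $F_{K,i}$ can end.

Hence $F_{g,i}$ precedes $B_{g,j}$, and $B_{g+1,j}$ precedes $F_{g+1,i}$. The closed time intervals that $i$ (going forward) and $j$ (going backward) spend at gate $g$ therefore intersect. Let $x_{ij}$ and $x_{ji}$ be the delays of $i$ and $j$ at the first common moment. Equating the two actual times gives $z_g=(i-j)P+x_{ij}-x_{ji}$, which is (ii). Microbatches never overtake one another, so $i$ meets the others in the order $1,\dots,i-1,i+1,\dots,M$. This gives (i).

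Conversely, suppose the numbers $x_{ij}$ are given. Condition (ii) assigns to each pair a gate whose $z$-value is within $\sigma$ of $|i-j|P$. These gates occur along the route of $i$ in increasing order of $j$, on the forward leg for $j<i$ and on the backward leg for $j>i$.

Start microbatch $i$ at time $(i-1)P$. At its gate for $j$, let it wait until its delay is $x_{ij}$. At gate 1 on the way back, let it wait until its delay is $\sigma$. It waits nowhere else.

In either direction, consecutive microbatches are then exactly $P$ apart on resource 1, and at least $P-\sigma\ge f_k$ apart on every other resource. For $j<i$, the two microbatches leave their common gate at the same moment in opposite directions, so $F_{k,i}$ and $B_{k,j}$ do not overlap on any resource. For $j\ge i$, $F_{k,i}$ precedes $B_{k,j}$. The schedule is feasible and meets the bound. ∎

### B. Encoding a Formula

Condition (ii) treats all pairs with the same difference $i-j$ alike. To tell these pairs apart, we force the delays to follow a cubic profile.

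Take a 3-CNF formula with $n$ variables and $c$ clauses, each with three distinct literals. Put $M=2(2n+c+1)$. Microbatches $2,\dots,2n+1$ represent the literals, and microbatches $2n+2,\dots,M/2$ represent the clauses. Write $\bar\imath=M+1-i$. The *mirror* of a pair $(i,j)$ with $j<i$ is $(\bar\jmath,\bar\imath)$.

Define target delays by
$$y_1=0,\qquad y_{i+1}=y_i+10\,i(M-i),\qquad \sigma=y_M .$$
For fixed $d$, the difference $y_{j+d}-y_j$ is a strictly concave quadratic in $j$, symmetric on $1\le j\le M-d$. Its values are multiples of 10. So, among the pairs with $i-j=d$:

- **(P1)** $y_i-y_j$ is smallest at $(d+1,1)$ and at its mirror $(M,M-d)$;
- **(P2)** mirror pairs have the same value of $y_i-y_j$, and the values of any other two distinct pairs differ by at least 10.

Give each microbatch a range $R_i$ of offsets. Let $R_1=\{0\}$, let $R_i=\{0,1\}$ for a literal and $R_i=\{0,1,2\}$ for a clause, and let $R_{\bar\imath}=-R_i$. For $j<i$, start from the difference set $R_{ij}=R_i-R_j\subseteq[-4,4]$ and make the following deletions.

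- If $i$ and $j$ are complementary literals, delete $0$ from $R_{ij}$.
- If clause $i$ has literals $j_1<j_2<j_3$, delete $s-2$ from $R_{ij_s}$ for $s=1,2,3$.
- Make the same deletions for the mirror pairs.

Mirror pairs then have equal sets $R_{ij}$. Finally, let
$$Z=\{0,MP,L\}\ \cup\ \{(d+\tfrac12)P:0\le d<M\}\ \cup\ \bigcup_{j<i}\big((i-j)P+y_i-y_j+R_{ij}\big).$$
This set has the form required in Section IV-A. For $1\le d<M$, every point of $Z$ within $\sigma$ of $dP$ comes from a pair with difference $d$.

**Lemma 2.** *Numbers as in Lemma 1 exist if and only if the formula is satisfiable.*

*Proof.* Write $\xi_{ij}=x_{ij}-y_i$.

▷ **From numbers to an assignment.** The only pair with difference $M-1$ is $(M,1)$, and $R_{M1}=\{0\}$. So $x_{M1}-x_{1M}=\sigma$. By (i), row $M$ of $x$ is constantly $\sigma$ and row 1 is constantly $0$.

Let $1<i<M$, and apply (ii) to the pair $(i,1)$. By (P1) and (P2), either $\xi_{i1}\in R_i$ or $\xi_{i1}\ge6$. In both cases $\xi_{i1}\ge\min R_i$. The same argument for $(M,i)$ gives $\xi_{iM}\le\max R_i$. By (i),
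$$\min R_i\le\xi_{ij}\le\max R_i\qquad\text{for all }j\ne i .$$
Thus $x_{ij}-x_{ji}$ is within 4 of $y_i-y_j$. By (P2), the point of $Z$ in (ii) comes from $(i,j)$ or its mirror. Therefore
$$\xi_{ij}-\xi_{ji}\in R_{ij}\qquad\text{for all }j<i. \tag{2}$$

For complementary literals $i$ and $j$, (2) forces one of $\xi_{ij},\xi_{ji}$ to be 1 and the other to be 0. Declare false the literal whose row contains this 1. Clauses have larger indices than literals, so the row of a false literal equals 1 in every clause column.

Suppose all three literals of clause $i$ are false. By (2), $\xi_{ij_s}$ is an integer different from $s-1$. The row is nonnegative and nondecreasing, so $\xi_{ij_1}\ge1$, then $\xi_{ij_2}\ge2$, and then $\xi_{ij_3}\ge3$. This contradicts $\max R_i=2$.

▷ **From an assignment to numbers.** Let row 1 of $\xi$ be zero. Let the row of a literal be constantly 0 if the literal is true and constantly 1 if it is false.

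Fill the row of clause $i$ from left to right, starting at 0. At column $j_s$, increase the current value by one if keeping it would give $\xi_{ij_s}-\xi_{j_si}=s-2$. The value reaches 3 only if it increases all three times, and this requires all three literals to be false. So the row stays in $R_i$.

Define the remaining rows by $\xi_{\bar\imath\bar\jmath}=-\xi_{ij}$. All rows are nondecreasing, (2) holds, and $x_{ij}=y_i+\xi_{ij}$ lies in $[0,\sigma]$. Conditions (i) and (ii) follow. ∎

**Theorem 1.** *Minimizing the makespan of identical microbatches on a given pipeline is strongly NP-hard, even with $f_k=b_k$ for all $k$ and with no communication, AllReduce or memory limits.*

*Proof.* Lemmas 1 and 2 give a reduction from 3-SAT [17]. There are $O(M^2)$ stages. After doubling, all times are integers of size $O(M^4)$. ∎

In particular, there is no fully polynomial approximation scheme unless P = NP.

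**Corollary 1.** *The joint partition, replication, mapping and scheduling problem of [1] is strongly NP-hard, even when all bandwidths are equal and no data pass between layers.*

*Proof.* Turn each of the $K$ stages above into a layer, and provide $K$ GPUs with unit bandwidths. Give every layer a parameter size larger than the makespan bound. Any AllReduce then exceeds the bound, so no stage can be replicated. Merging layers does not help, because a schedule for merged layers is also a schedule for separate ones. ∎

## V. Pipeline Scheduling Algorithms

We return to the general model and fix $0<\varepsilon\le1$. Sections V-A to V-C turn an optimal schedule into a near-optimal one with a recursive structure. Sections V-D and V-E show how to search for such a schedule.

We first round the data. Let $N=2KM$, and let $p_{\max}$ be the largest of all $f_k$, $b_k$ and $A_k$. Round each of these up to a multiple of $\varepsilon p_{\max}/(N+1)$. Every path grows by at most $\varepsilon p_{\max}$, so the optimum grows by a factor of at most $1+\varepsilon$. Any schedule for the rounded data is feasible for the original data.

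Rescale time so that the rounding unit equals $M$. The optimum $T$ is now a multiple of $M$. It is at most a known bound $U=\mathrm{poly}(N/\varepsilon)$, namely $N+1$ times the largest rounded time.

Fix an optimal integer schedule $e$ and put $u=T/M$. Each resource runs $M$ operations one after another in each direction, so **every operation lasts at most $u$**.

### A. Fronts and Coordinates

Let $\varphi_k=\sum_{l<k}f_l$ and $\beta_k=\sum_{l\le k}b_l$. Both lie in $[0,T]$. A *front* assigns a time to each resource. We use four families, indexed by an integer $v$:
$$
\begin{aligned}
\tau^1_v(k)&=e(F_{k,v})-0.1, & \tau^2_v(k)&=vu-T+\varphi_k-0.2,\\
\tau^3_v(k)&=vu-\beta_k-0.3, & \tau^4_v(k)&=e(B_{k,v})-0.4 .
\end{aligned}
$$
Families 1 and 4 follow the actual microbatches. We extend them from $1\le v\le M$ to all integers by $\tau^d_{v+M}=\tau^d_v+T$. Families 2 and 3 follow imaginary microbatches that never wait. Each family is increasing in $v$, and the offsets ensure that different fronts reach a resource at different times.

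The *coordinates* of resource $k$ at time $t$ are
$$c_d(k,t)=\max\{v:\tau^d_v(k)\le t\},\qquad d=1,\dots,4 .$$
They are nondecreasing in $t$. For an operation $o$ on resource $k$, write $c(o)=c(k,e(o))$. Then $c_1(F_{k,i})=c_4(B_{k,i})=i$. With $H=\lceil\log_2 2M\rceil$, every $c(o)$ lies in $[0,2^H)^4$.

**Lemma 3.**

*(a) If $o\to o'$ is an arc, then $c(o)\le c(o')$ in every coordinate.*

*(b) For any front $\tau$, the time $\tau(k)$ and each coordinate $c_d(k,\tau(k))$ are monotone in $k$.*

*(c) Let $k\le k'$. If $c(k,t)$ and $c(k',t')$ differ by less than an integer $\ell$ in coordinates 2 and 3, then*
$$|t-t'|\le\ell u\qquad\text{and}\qquad(\varphi_{k'}-\varphi_k)+(\beta_{k'}-\beta_k)\le2\ell u .$$

*Proof.* In families 1, 2, 3 and 4, the increment $\tau(k+1)-\tau(k)$ is respectively
$$\ge f_k,\qquad =f_k,\qquad =-b_{k+1},\qquad \le-b_{k+1}. \tag{3}$$

(a) The claim is clear for arcs within a resource. Along $F_{k,i}\to F_{k+1,i}$, coordinate 1 stays equal to $i$. The start time grows by at least $f_k$, while the fronts of the other three families grow by at most $f_k$. Along $B_{k+1,i}\to B_{k,i}$, the same argument applies with coordinate 4 and $b_{k+1}$.

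(b) By (3), each front is monotone in $k$, and $\tau^d_v(k)-\tau^{d'}_{v'}(k)$ is nondecreasing in $k$ whenever $d<d'$. So a front crosses all fronts of any other family in one direction only. Its own coordinate is constant along it.

(c) Both $(t'-t)-(\varphi_{k'}-\varphi_k)$ and $(t'-t)+(\beta_{k'}-\beta_k)$ have absolute value at most $\ell u$. The number $t'-t$ lies between them, which gives the first bound. Subtracting them gives the second. ∎

### B. Opening Gaps

Let $m$ be the least power of two with $m\ge32H/\varepsilon$. For $0<v<2^H$, let $q(v)$ be the largest power of two dividing $v$. Put $\gamma(v)=16u\,q(v)/m$ if $q(v)\ge m$, and $\gamma(v)=0$ for all other integers $v$. Define
$$\psi(c)=\sum_{v\le c}\gamma(v),\qquad \Psi_k(t)=t+\sum_{d=1}^4\psi\big(c_d(k,t)\big).$$

Consider a dyadic interval $[j\ell,(j+1)\ell)\subseteq[0,2^H)$, where $\ell$ is a power of two. For each power of two $q<\ell$, its interior contains $\ell/(2q)$ integers with $q(v)=q$. Hence
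$$\psi\text{ varies by at most }8Hu\ell/m\le\varepsilon u\ell/4\text{ on this interval.} \tag{4}$$

The *stretched schedule* starts an operation $o$ of resource $k$ at $e'(o)=\Psi_k(e(o))$. The shift never decreases along an arc, by Lemma 3(a), or with time on a resource. So $e'$ is a feasible integer schedule. By (4), its makespan is at most $T+\varepsilon u2^H\le(1+4\varepsilon)T$.

Next we build a binary tree of boxes. The root is $[0,2^H)^4$. A box with a side longer than $m$ is halved along a longest side, giving a lower child $\nu^-$ and an upper child $\nu^+$. All other boxes are leaves. The depth is at most $4H$.

For a box $\nu$, let $J_\nu(k)$ be the smallest interval containing $\{\Psi_k(t):c(k,t)\in\nu\}$. It may be empty. The intervals of a child are contained in those of its parent.

Fix an internal box $\nu$, halved in coordinate $d$ at the value $v$. We write
$$\tau=\tau^d_v,\qquad q=q(v)\ge m,\qquad \Delta=q/m,\qquad \delta=\Delta u\ge u .$$
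The sides of $\nu$ are dyadic intervals of length at most $2q$. At time $\tau(k)$, the map $\Psi_k$ jumps by $16\delta$. We call the skipped interval the *gap* on $k$. It begins at $G(k)=\Psi_k(\tau(k))-16\delta$.

Classify each resource $k$ by the point $c(k,\tau(k))$.

- The resource is *active* if this point lies in $\nu$. Only coordinate $d$ changes at time $\tau(k)$. So $J_\nu(k)$ consists of $J_{\nu^-}(k)$, the gap, and $J_{\nu^+}(k)$, in this order.
- It is *late* if some coordinate of the point is below the corresponding side of $\nu$. All times $t$ with $c(k,t)\in\nu$ then come after $\tau(k)$, so $J_{\nu^-}(k)$ is empty.
- Otherwise it is *early*. Some coordinate is then above its side, so $J_{\nu^+}(k)$ is empty.

### C. Simplifying a Front without Extra Memory

Keep $\nu$ fixed, and let $D=\{o:c_d(o)<v\}$ be the set of operations that start before the front. It is closed by Lemma 3(a). Let $a_k$ and $r_k$ be its counts, as in (1). Describing $D$ may take $2K$ numbers, so we enclose it between two simpler closed sets.

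Divide the resources into *windows*. A window is a maximal run of consecutive resources that agree on the following data:

- whether each coordinate of $c(k,\tau(k))$ is below, inside or above the corresponding side of $\nu$;
- for active resources, the four values $\lfloor c_{d'}(k,\tau(k))/\Delta\rfloor$, and whether $r_k=M$.

All these data are monotone in $k$, by Lemma 3(b) and (1). The active resources therefore form an interval, which contains $O(m)$ windows. There are $O(1)$ other windows.

Let $w=[l,h]$ be an active window. Its points $c(k,\tau(k))$ lie in one dyadic cube of side $\Delta$. Up to truncation to $[0,M]$, the count $a_k$ equals $c_1(k,\tau(k))$ or is one less. The same holds for $r_k$ and $c_4$. Together with Lemma 3(c), this gives
$$a_l-a_h\le\Delta,\qquad r_h-r_l\le\Delta,\qquad \sum_{k\in w}f_k\le3\delta,\qquad \sum_{k\in w}b_k\le3\delta . \tag{5}$$

By Lemma 3(c) and (4), $G$ varies by at most $2\delta$ on $w$. Put $\theta_w=\lceil\max_{k\in w}G(k)\rceil+\delta$. Then
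$$G(k)+\delta\le\theta_w\le G(k)+4\delta\qquad\text{for all }k\in w. \tag{6}$$
So the *slot* $[\theta_w,\theta_w+8\delta]$ lies inside the gap on every resource of $w$.

For $k\in w$, define
$$
\begin{aligned}
a_k^-&=a_h, & r_k^-&=\max(r_l,\ a_h-\mu_k),\\
a_k^+&=\min(a_l,\ r_h+\mu_k), & r_k^+&=r_h .
\end{aligned}\tag{7}
$$
On resources that are not active, put $a_k^\pm=a_k$ and $r_k^\pm=r_k$. Let $D^-$ and $D^+$ be the sets with these counts. The *block* $Q_w$ is the part of $D^+\setminus D^-$ on the resources of $w$. Its *timetable* assigns the start times
$$
\begin{aligned}
B_{k,j}:&\quad \theta_w+(j-r_l-1)u+\textstyle\sum_{k<k'\le h}b_{k'},\\
F_{k,i}:&\quad \theta_w+4\delta+(i-a_h-1)u+\textstyle\sum_{l\le k'<k}f_{k'} .
\end{aligned}\tag{8}
$$

**Lemma 4.**

*(a) The sets $D^-$ and $D^+$ are closed, and $D^-\subseteq D\subseteq D^+$.*

*(b) The set $Q_w\cap D$ contains no $F_{h,i}$ and no $B_{l,j}$. The set $Q_w\setminus D$ contains no $F_{l,i}$ and no $B_{h,j}$. Hence every arc out of $Q_w\cap D$, and every arc into $Q_w\setminus D$, has both ends on resources of $w$.*

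*(c) The timetable (8) runs $Q_w$ inside its slot and satisfies all constraints within $Q_w$.*

*Proof.* (a) For $k\in w$, (1) gives
$$a_h-\mu_k\le a_k-\mu_k\le r_k\qquad\text{and}\qquad a_k\le r_k+\mu_k\le r_h+\mu_k .$$
Therefore
$$a_h=a_k^-\le a_k\le a_k^+\le a_l,\qquad r_l\le r_k^-\le r_k\le r_k^+=r_h . \tag{9}$$
This proves the inclusions. It remains to check (1) for the new counts. They are monotone within a window because $\mu_k$ is nonincreasing, and across windows by (9). Also $r_K^\pm\le r_K\le a_K\le a_K^\pm$, since $K$ is the last resource of its window. The inequalities $a_k^\pm\le r_k^\pm+\mu_k$ follow directly from (7).

(b) By (9), $a_h^-=a_h$, $r_l^-=r_l$, $a_l^+=a_l$ and $r_h^+=r_h$. This proves the first two statements. An arc can leave the window only from some $F_{h,i}$ or $B_{l,j}$, and it can enter only at some $F_{l,i}$ or $B_{h,j}$.

(c) In (8), microbatches move without waiting and are spaced $u$ apart. By (5), the backward operations fit in the first half of the slot and the forward operations fit in the second half. This satisfies the resource constraints and all arcs, except possibly an arc $F_{K,i}\to B_{K,i}$. No such arc lies within the block, because its forward indices exceed $a_h$ and its backward indices are at most $r_h\le a_h$. ∎

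We now distribute the operations down the tree. Let $S_{\rm root}$ be the set of all operations. At an internal box $\nu$, divide $S_\nu$ into three *parts*, ordered as
$$S_{\nu^-}=S_\nu\cap D^-,\qquad X_\nu=S_\nu\cap(D^+\setminus D^-),\qquad S_{\nu^+}=S_\nu\setminus D^+ .$$
By induction, $c(o)\in\nu$ for every $o\in S_\nu$. Each operation ends up in exactly one set $X_\nu$ or in exactly one leaf.

Define the schedule $e^*$ as follows. An operation in $X_\nu$ starts at the time (8) given by its block at $\nu$. An operation that reaches a leaf keeps its time in $e'$.

**Lemma 5.** *The schedule $e^*$ is feasible and integer, and its makespan is at most $(1+4\varepsilon)T$. At every internal box $\nu$:*

*(a) no arc leads from a later part to an earlier part;*

*(b) on an active window $w$, operations of $S_{\nu^-}$ end by $\theta_w$, and operations of $S_{\nu^+}$ start after $\theta_w+8\delta$;*

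*(c) every arc from $S_{\nu^-}$ to $S_{\nu^+}$ has slack at least $\delta$.*

*Proof.* Part (a) holds because $D^-$ and $D^+$ are closed.

Say that an operation is *anchored* on its own resource. If it was moved into a slot, say that it is also anchored on every resource of that slot's window. If $o\in S_\nu$ is anchored on $k$, then
$$e^*(o)\in J_\nu(k).$$
Indeed, this holds at the box where $o$ ends up, by (6) if $o$ was moved. The intervals $J$ only grow towards the root.

Let $k$ belong to an active window $w$ of $\nu$, and consider operations anchored on $k$.

- Those in $S_{\nu^-}$ start before $G(k)$, so they end by $G(k)+u\le\theta_w$.
- Those in $X_\nu$ run in the slot of $w$.
- Those in $S_{\nu^+}$ start no earlier than $G(k)+16\delta>\theta_w+8\delta$.

This proves (b). If $k$ is not active, then all operations of $S_\nu$ anchored on $k$ belong to a single part. We conclude:

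(∗) If two operations lie in different parts of $S_\nu$ and are anchored on a common resource, the one in the earlier part ends before the other starts. Between $S_{\nu^-}$ and $S_{\nu^+}$, the separation is at least $8\delta$.

Now take two operations that share a resource or an arc. Let $\nu$ be the deepest box such that $S_\nu$ contains both. If $\nu$ is a leaf, neither operation has moved, and their constraints hold as in $e'$. Otherwise there are two cases.

▷ **Case 1:** They are anchored on a common resource. If both lie in $X_\nu$, they belong to the same block and Lemma 4(c) applies. If not, they lie in different parts. Then (∗) and (a) give their constraints, and also (c).

▷ **Case 2:** They are not anchored on a common resource. Then they form an arc $o\to o'$ between different resources. Suppose $o$ was moved to a later time. At the box where it was moved, it belonged to some $Q_w\cap D$. By Lemma 4(b), it would then be anchored on the resource of $o'$, a contradiction. So $e^*(o)\le e'(o)$. In the same way, $e^*(o')\ge e'(o')$.

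The arc thus has at least its slack in $e'$. If it goes from $S_{\nu^-}$ to $S_{\nu^+}$, then $c_d(o)<v\le c_d(o')$, and that slack is at least $\gamma(v)=16\delta$.

By Lemma 4(b), $F_{1,1}$ is never moved earlier. It precedes every other operation, so all start times are nonnegative.

Finally, an active window has either $r_l=r_h=M$ or $r_h<M$. In both cases its block contains no $B_{k,M}$. These operations determine the makespan, so $e^*$ and $e'$ have the same makespan. ∎

### D. Describing a Split

A *subproblem* is a set $S$ of operations, each with an integer release time and deadline. A *solution* assigns integer start times that respect these bounds, the arcs within $S$, and the resource constraints within $S$.

A *split* is a list of the following integer data:

- the values $u$ and $\delta$;
- a partition of the resources into intervals, again called windows, each marked early, late or active;
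- the values $a_l,a_h,r_l,r_h,\theta_w$ for each active window;
- for each boundary between windows and each direction, a step function $i\mapsto t_i$, given by its breakpoints and values.

A split divides $S$ into ordered parts $S^-,X,S^+$. Operations on early windows go to $S^-$, and those on late windows go to $S^+$. On an active window, the counts (7) determine the three parts, and (8) gives the start times of $X$.

We *reject* the split if an arc leads from a later part to an earlier one. We also reject it if an operation of $X$ leaves its slot, misses its release time or deadline, or violates a constraint within $X$. Otherwise we form subproblems on $S^-$ and $S^+$ by tightening the inherited bounds with three rules.

1. On an active window $w$, operations of $S^-$ get the deadline $\theta_w$, and operations of $S^+$ get the release time $\theta_w+8\delta$.
2. An arc within $S$ that has exactly one end in $X$ becomes a deadline or a release time for its other end.
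3. If an arc $o\to o'$ of microbatch $i$ goes from $S^-$ to $S^+$ across a window boundary, then $o$ gets the deadline $t_i$ and $o'$ gets the release time $t_i$.

**Lemma 6.**

*(a) If a split is not rejected, then any solutions of its two subproblems, together with the times of $X$, solve the original subproblem.*

*(b) Let $\nu$ be an internal box, and suppose that $e^*$ solves a subproblem on $S_\nu$. Then there is a split with parts $S_{\nu^-},X_\nu,S_{\nu^+}$ that is not rejected and whose two subproblems are solved by $e^*$. It consists of at most $Cm$ integers of absolute value at most $CU$, where $C$ is an absolute constant.*

*Proof.* (a) Two parts can share a window only if it is active, and rule 1 then orders them in time. This covers all resource constraints between parts, and all arcs between parts within a window. Rules 2 and 3 cover the remaining arcs between parts.

(b) Use the windows and values of Section V-C. By Lemmas 4 and 5, the split is not rejected, and $e^*$ obeys rules 1 and 2. It remains to choose step functions with $O(m)$ steps in total.

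Fix a boundary and a direction, with arcs leading from window $w$ to window $w'$. For each such arc $o\to o'$ from $S_{\nu^-}$ to $S_{\nu^+}$, belonging to microbatch $i$, let $t_i$ be the end time of $o$ rounded up to a multiple of $\delta$. By Lemma 5(c), $e^*$ obeys rule 3. The values $t_i$ are nondecreasing in $i$, so the number of steps is the number of distinct values.

By Lemma 3(c) and (4), all the intervals $J_\nu(k)$ lie in one interval of length $4qu=4m\delta$. So $t_i$ takes $O(m)$ values. This suffices for the $O(1)$ boundaries that touch a window which is not active.

If $w$ and $w'$ are both active, replace $t_i$ by $\max(t_i,\theta_{w'})$. By Lemma 5(b), rule 3 still holds, and the old values were at most $\theta_w+\delta$. So at most $|\theta_w-\theta_{w'}|/\delta+3$ values remain.

Up to a constant, $G(k)$ is the sum of $\tau(k)$ and the four functions $\psi(c_{d'}(k,\tau(k)))$. Each of these is monotone in $k$. By Lemma 3(c) and (4), the total variation of $G$ over the active resources is therefore at most $4m\delta$. With (6), the sum of $|\theta_w-\theta_{w'}|$ over adjacent active windows is $O(m\delta)$. Hence there are $O(m)$ steps in all.

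All times that occur have absolute value $O(T)$, and $K,M\le T\le U$. ∎

### E. Complete Scheduling Algorithm

Call a set of operations *narrow* if its forward operations belong to at most $m$ microbatches, and likewise its backward operations. At every leaf $\nu$, the set $S_\nu$ is narrow, because $c_1(F_{k,i})=c_4(B_{k,i})=i$.

**Algorithm 1: SOLVE**(subproblem on $S$, depth $j$)

1. If $S$ is narrow, solve the subproblem exactly, and return a solution or *fail*.
2. If $j=4H$, return *fail*.
3. Enumerate all splits with at most $Cm$ integers from $[-CU,CU]$. For each one that is not rejected, call SOLVE on both subproblems at depth $j+1$. If both calls succeed, return the combined solution.
4. Return *fail*.

For $T'=1,2,\dots,5U$, we call SOLVE at depth 0 on the set of all operations. Every operation has release time 0, and those on resource $k$ have deadline $T'-A_k$. We output the first solution found.

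**Theorem 2.** *For every instance of the model of Section III and every $0<\varepsilon\le1$, a feasible schedule with makespan at most $1+\varepsilon$ times the optimum can be computed deterministically in time*
$$(KM/\varepsilon)^{O(\varepsilon^{-1}\log^2M)}$$
*times a polynomial in the input length. In particular, the schedule respects every memory limit.*

*Proof.* By Lemma 6(a), every returned schedule is feasible.

We claim that SOLVE succeeds on any subproblem on $S_\nu$ that $e^*$ solves, when it is called at the depth of $\nu$. If $S_\nu$ is narrow, step 1 finds a solution. Otherwise $\nu$ is internal, and the claim follows from Lemma 6(b) by induction from the leaves.

By Lemma 5, the top-level call therefore succeeds for some $T'\le(1+4\varepsilon)T$. Including the initial rounding, the ratio is at most $(1+\varepsilon)(1+4\varepsilon)\le1+9\varepsilon$.

We next implement step 1. A split that is not rejected has no arc from a later part to an earlier one. By induction, the operations of one microbatch in $S$ are consecutive on its route. A narrow set thus consists of at most $2m$ chains of arcs.

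We use the standard dynamic program over integer time. A state records the current time and, for each chain, the number of operations started and the start time of the latest one. A transition chooses which chains start their next operation now, and then advances time by one. The state determines which operations are running and which have finished, so every constraint can be checked. This takes time $U^{O(m)}$.

Each call makes $U^{O(m)}$ recursive calls, and the depth is at most $4H$. The total time is $U^{O(mH)}$, where $U=\mathrm{poly}(KM/\varepsilon)$ and $mH=O(\varepsilon^{-1}\log^2M)$. Replacing $\varepsilon$ by $\varepsilon/9$ completes the proof. ∎

**Channels as pure delays.** The dependency constraints in [1] can also be read as allowing any number of simultaneous transfers on a channel. Theorem 2 covers this reading as well. Replace each such channel, with times $(f,b)$, by $n=\lceil M/\varepsilon\rceil$ duplex resources with times $(f/n,b/n)$. A schedule for the new instance gives one for the old instance.

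Conversely, keep the operation orders of an optimal old schedule. A precedence path that enters the new resources with microbatch $i$ leaves them with some $i'\ge i$. Going forward, it spends at most $(n+M)f/n\le(1+\varepsilon)f$ there, and the backward direction is the same with $b$. In the old instance, a path can move from $i$ to $i'$ on the sending stage and then cross the channel. So the replacement creates no cycle, and it lengthens the longest path by a factor of at most $1+\varepsilon$.

**Long-run throughput.** Let all $A_k=0$, and let $T^*(n)$ be the optimal makespan of $n$ microbatches. This function is subadditive, so the best long-run time per microbatch, $\lambda=\lim_{n}T^*(n)/n$, exists.

**Corollary 2.** *For a given pipeline with finite memory limits and no AllReduce, a periodic schedule taking time at most $(1+\varepsilon)\lambda$ per microbatch can be computed in time $(2K\mu_1/\varepsilon)^{O(\varepsilon^{-1}\log^2(2\mu_1/\varepsilon))}$ times a polynomial in the input length.*

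*Proof.* Take $M=\lceil2\mu_1/\varepsilon\rceil$. Divide a schedule of $n(M+\mu_1)$ microbatches into $n$ consecutive groups of equal size, and keep the first $M$ microbatches of each group. By the memory arcs on resource 1, the kept groups run in disjoint time intervals. So $T^*(n(M+\mu_1))\ge nT^*(M)$, which gives $T^*(M)/M\le(1+\varepsilon)\lambda$. Repeat the schedule of Theorem 2 for $M$ microbatches, and rescale $\varepsilon$. ∎

## VI. Conclusion

For a given partition and device mapping with one stage per GPU, optimal scheduling of identical microbatches is strongly NP-hard. For every fixed $\varepsilon$, it can nevertheless be approximated within $1+\varepsilon$ in quasi-polynomial time, with arbitrary stage, channel and AllReduce times and with exact memory limits.

Two questions remain open. The first is whether the running time can be made polynomial for fixed $\varepsilon$. The second is whether, on a uniform network, the partition can be optimized to the same accuracy. Our recursion does not do this, because subproblems that cover different times would have to agree on the stage boundaries.

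## References

[1] Z. Luo, X. Yi, G. Long, S. Fan, C. Wu, J. Yang, and W. Lin, "Efficient Pipeline Planning for Expedited Distributed DNN Training," arXiv:2204.10562, 2022.

[2] Y. Huang et al., "GPipe: Efficient Training of Giant Neural Networks Using Pipeline Parallelism," in *Proc. of NeurIPS*, 2019.

[3] D. Narayanan et al., "PipeDream: Generalized Pipeline Parallelism for DNN Training," in *Proc. of ACM SOSP*, 2019.

[4] S. Fan et al., "DAPPLE: A Pipelined Data Parallel Approach for Training Large Models," in *Proc. of ACM PPoPP*, 2021.

[5] P. Qi, X. Wan, G. Huang, and M. Lin, "Zero Bubble Pipeline Parallelism," in *Proc. of ICLR*, 2024.

[6] P. Qi, X. Wan, N. Amar, and M. Lin, "Pipeline Parallelism with Controllable Memory," in *Proc. of NeurIPS*, 2024.

[7] H. Li, H. Zhang, H. Liu, D. Ge, and Y. Ye, "OptPipe: Memory- and Scheduling-Optimized Pipeline Parallelism for LLM Training," arXiv:2510.05186, 2025.

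[8] O. Beaumont, L. Eyraud-Dubois, and A. Shilova, "Pipelined Model Parallelism: Complexity Results and Memory Considerations," in *Proc. of Euro-Par*, 2021.

[9] V. Lev and I. Adiri, "V-Shop Scheduling," *European Journal of Operational Research*, vol. 18, 1984.

[10] M. Y. Wang, S. P. Sethi, and S. L. van de Velde, "Minimizing Makespan in a Class of Reentrant Shops," *Operations Research*, vol. 45, no. 5, 1997.

[11] D. P. Williamson et al., "Short Shop Schedules," *Operations Research*, vol. 45, no. 2, 1997.

[12] K. Jansen, R. Solis-Oba, and M. Sviridenko, "Makespan Minimization in Job Shops: A Linear Time Approximation Scheme," *SIAM Journal on Discrete Mathematics*, vol. 16, no. 2, 2003.

[13] D. Bertsimas and D. Gamarnik, "Asymptotically Optimal Algorithms for Job Shop Scheduling and Packet Routing," *Journal of Algorithms*, vol. 33, no. 2, 1999.

[14] Y. Disser, M. Klimm, and E. Lübbecke, "Scheduling Bidirectional Traffic on a Path," in *Proc. of ICALP*, 2015.

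[15] S. Arora, "Polynomial Time Approximation Schemes for Euclidean Traveling Salesman and Other Geometric Problems," *Journal of the ACM*, vol. 45, no. 5, 1998.

[16] F. Afrati et al., "Approximation Schemes for Minimizing Average Weighted Completion Time with Release Dates," in *Proc. of IEEE FOCS*, 1999.

[17] M. R. Garey and D. S. Johnson, *Computers and Intractability*. W. H. Freeman, 1979.
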